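\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Vd}{V^{\mathrm{dec}}}
\newcommand{\Vc}{V^{\mathrm{cent}}}
\newcommand{\VNd}{V^{N,\mathrm{dec}}}
\newcommand{\VNc}{V^{N,\mathrm{cent}}}
\newcommand{\eps}{\varepsilon}

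\title{Asymptotically optimal decentralized control of heterogeneous linear--quadratic populations on disordered directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite-horizon linear--quadratic social planner problem for $N$ agents of finitely many types, with constant coefficients and non-degenerate additive noise. The graphon interaction is perturbed by independent, directed, centered random couplings of variance $1/N$. The field felt by an agent then no longer averages out, and agents can signal through their states. Each agent observes only its own trajectory, but may use any nonlinear rule designed with full knowledge of the couplings. Under moment and operator-norm conditions that allow sparse networks, we prove that the optimal decentralized cost converges in probability to the minimum of an explicit functional of one Volterra kernel per type. A linear feedback which does not depend on the realized network is asymptotically optimal. Under a non-degeneracy condition, the limit is strictly larger than the limit of the centralized value. For Gaussian couplings, a planner who observes every state but receives only $o(N^2)$ bits about the network cannot beat the decentralized limit, whereas $O(N^2)$ bits bring the cost within any fixed tolerance of the centralized value. The lower bounds come from an estimate on high moments, with respect to the network, of the probability of a low-cost trajectory.
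\end{abstract}

\section{Introduction}

Mean-field social control rests on averaging. When each of $N$ agents feels the others through weights of order $1/N$, the aggregate becomes predictable, and rules based on the individual state lose nothing in the limit. For linear--quadratic models this goes back to \cite{HCM}, and a loss of order at most $1/N$ per agent is obtained in \cite{AM,HY}. Heterogeneous populations are treated through graphons and related kernels; see \cite{GC,DFKP}. Our starting point is the work of Ahmed \cite{Ahmed}, who compares the exact Riccati system of a heterogeneous finite population with its continuum counterpart. For the interactions, the finite problem in \cite{Ahmed} only needs a uniform operator bound, while the convergence theory needs kernels that converge in $L^2$. The decentralized value is identified there by enclosing it between the centralized value and the cost of a lifted continuum feedback. As noted in \cite[Remark~4.2]{Ahmed}, the decentralized problem itself calls for filtering or team-theoretic arguments.

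Such arguments cannot be avoided once the two values stay apart. Jackson and Lacker \cite{JL} bound their difference for decoupled dynamics. For pairwise costs, their bound vanishes when the squared Frobenius norm of the interaction matrix is $o(N)$, and they point out that their method does not cover coupled dynamics. On graphs of bounded degree, the convergence of decentralized values along local-global limits is studied in \cite{Graphing}. With coupled dynamics, a control also acts as a signal, and Witsenhausen \cite{Wit} showed that nonlinear rules can then beat all linear ones. Linear rules are known to be optimal under partially nested information \cite{HoChu}, for special costs \cite{BB}, and in an explicit parameter region of Witsenhausen's two-agent problem \cite{LuLi}.

We consider the classical dense scaling at which averaging fails: independent centered couplings of size $N^{-1/2}$, as in random neural networks \cite{SCS}. The interaction matrix has bounded operator norm, but its squared Frobenius norm is of order $N$. The limit of the uncontrolled dynamics was established by Ben Arous and Guionnet \cite{BAG}, and its universality by Dembo, Lubetzky and Zeitouni \cite{DLZ}. A centralized control problem with such disorder in the cost was analyzed by Urbani \cite{Urbani} with methods of statistical physics.

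We ask for the best decentralized performance on such a network. Limit theorems for a fixed dynamics do not answer this question. The infimum runs over rules which differ from agent to agent, have no regularity, and depend on $N$ and on the whole realized matrix. The same features separate our problem from the optimality theory of first-order methods \cite{CMW}, where the update maps are Lipschitz and fixed in advance.

Our \textbf{main contributions} are the following.

\begin{enumerate}
\item We identify the limit of the decentralized value as the minimum of an explicit deterministic functional of Volterra kernels. The limit does not depend on the law of the couplings, within the class of Assumption~\ref{ass:disorder}. A minimizer gives a linear feedback, the same for all agents of a type and for all realizations of the network, which is asymptotically optimal among all own-state feedbacks (Theorem~\ref{thm:main}).

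\item We prove that the centralized value converges as well, and that the two limits differ under the condition \eqref{eq:ND}. The price of decentralization is then of order one per agent. It is unchanged by additive common noise observed by all agents (Corollary~\ref{cor:common}). In the scalar one-type model, the graphon feedback is strictly suboptimal even within the decentralized class (Proposition~\ref{prop:scalar}).

\item For Gaussian couplings, we show that a given feedback of the \emph{full} state beats the decentralized limit by a fixed amount on a set of networks of bounded norm whose probability is at most $e^{-\delta N^2}$. Hence $o(N^2)$ bits about the network are of no use to a centralized planner, and under \eqref{eq:ND} the order $N^2$ is sharp (Theorem~\ref{thm:bits}). Knowledge of the network and observation of the other agents are thus each asymptotically worthless without the other. For another form of control under limited model information, see \cite{FJ}.
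\end{enumerate}

The main work is the lower bound. We run many independent copies of the controlled system on one network. We show that a copy can have low cost only if the innovations of the Bayesian estimate of the network make a large deviation, at a rate which does not depend on the time step. The noise smooths each agent's rule, so that $e^{O(N)}$ decentralized strategies represent all the others, and a union bound concludes. Several ingredients are borrowed. Freezing the interaction on a time grid comes from \cite{BAG}, and the row-by-row Lindeberg comparison of densities comes from \cite{DLZ}. Conditioning a Gaussian matrix on adaptive queries is the technique of \cite{Bolt,BM}, used for control lower bounds in \cite{CH}. A related use of repeated runs against a short description of a random matrix appears in \cite{MSSV}.

Our model is more general than that of \cite{Ahmed} in the size of the interactions, and more restrictive in other respects. We assume finitely many types, constant coefficients, deterministic initial states and non-degenerate additive noise. An agent observes its own state, but not its private Brownian motion separately. The couplings in the two directions of a link are independent. We do not obtain a rate of convergence.

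Section~\ref{sec:not} fixes the notation and Section~\ref{sec:finite} formulates the finite problem. Section~\ref{sec:limit} solves the limiting problem. Section~\ref{sec:lift} computes the cost of linear feedbacks and the centralized limit. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:main} derives the main theorems. Two standard lemmas are proved in the appendices.

\section{Notations and functional framework}\label{sec:not}

\begin{itemize}
\item There are $M$ types, with proportions $\pi_a>0$. The agents of type $a$ form a set $I_a^N$ of cardinality $N_a=\pi_aN$, and $N\to\infty$ along integers for which this is possible. The type of agent $i$ is $a_i$, and $\Pi_a$ is the coordinate projection of $\R^N$ onto $I_a^N$. For vectors indexed by the agents, $\langle x,x'\rangle_N:=N^{-1}\sum_i\langle x^i,x'^i\rangle$ and $|x|_N^2:=\langle x,x\rangle_N$. The norm $|\cdot|$ is Euclidean and unnormalized.

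\item The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. We set $\mathsf H:=L^2([0,T];\R^d)$ and $\mathsf U:=L^2([0,T];\R^m)$. Constant matrices act on these spaces pointwise in time.

\item $\mathcal V$ is the space of Hilbert--Schmidt operators $F:\mathsf H\to\mathsf U$ whose kernel satisfies $F(t,s)=0$ for $s>t$. For a Volterra kernel $F$ and an It\^o process $Y$, we write $(F\dot Y)_t:=\int_0^tF(t,s)\,dY_s$.

\item $\varphi$ is the standard Gaussian density, in the dimension of its argument. Relative entropy is denoted by $\Ent$. For any event $\mathcal B$ and probability measures $\mu,\mu'$,
\begin{equation}\label{eq:entineq}
\mu(\mathcal B)\log\frac1{\mu'(\mathcal B)}\le\Ent(\mu\,|\,\mu')+\log2 .
\end{equation}

\item $\P_Z$ and $\E_Z$ refer to the random network, and $\P$ and $\E$ to the noise for a fixed network. Probabilities of events defined through costs and values are understood as outer probabilities. The letter $C$, without a type index, denotes a constant independent of $N$ whose value may change.
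\end{itemize}

\section{Problem formulation of the finite-$N$ problem}\label{sec:finite}

\paragraph{State equation.}
Let $W^1,\dots,W^N$ be independent $d$-dimensional Brownian motions and let $Z\in\R^{N\times N}$. The states $X^i\in\R^d$ start from $X_0^i=0$ and, for controls $\alpha^i\in\R^m$, satisfy
\begin{equation}\label{eq:state}
dX_t^i=\Big[B_{a_i}X_t^i+\sum_{j=1}^N\Big(\frac1NG^B_{a_ia_j}+Z_{ij}S_{a_ia_j}\Big)X_t^j+C_{a_i}\alpha_t^i\Big]dt+D_{a_i}\,dW_t^i .
\end{equation}
Non-zero initial states, affine terms and common noise are added in Corollary~\ref{cor:common}. Let $\mathbf B,\mathbf C,\mathbf D,\mathbf R$ be block diagonal with blocks $B_{a_i},C_{a_i},D_{a_i},R_{a_i}$, and set
\[
\mathbf Q_{ij}:=\delta_{ij}Q_{a_i}+\frac1NG^Q_{a_ia_j},\qquad
\mathbf H_{ij}:=\delta_{ij}H_{a_i}+\frac1NG^H_{a_ia_j}.
\]
The social cost of a trajectory is
\[
\mathfrak c(X,\alpha):=\int_0^T\big(\langle X_t,\mathbf QX_t\rangle_N+\langle\alpha_t,\mathbf R\alpha_t\rangle_N\big)dt+\langle X_T,\mathbf HX_T\rangle_N .
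\]

\begin{Assumption}\label{ass:coeff}
The matrices indexed by types are deterministic and do not depend on $t$ or $N$. Each $D_a$ is invertible and each $R_a$ is symmetric positive definite. The matrices $Q_a,H_a,\mathbf Q,\mathbf H$ are symmetric and non-negative.
\end{Assumption}

\begin{Assumption}\label{ass:disorder}
The $N^2$ entries of $Z$ are independent and centered, with variance $1/N$. Moreover:
\begin{enumerate}
\item[(i)] for every integer $q\ge3$, $\eta_N(q):=N\max_{i,j}\E_Z|Z_{ij}|^q\to0$;
\item[(ii)] for some constant $z_*$, the event $\Omega_N:=\{\|Z\|\le z_*\}$ satisfies $\P_Z(\Omega_N)\to1$.
\end{enumerate}
\end{Assumption}

Both assumptions are in force throughout. The second covers Gaussian and Rademacher entries. It also covers directed Erd\H os--R\'enyi graphs with mean degree $k_N\ge\log N$ and independent symmetric weights $\pm k_N^{-1/2}$, for which (ii) follows from \cite{BvH}.

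\begin{Remark}
In the normalization of \cite{Ahmed}, the interaction kernel is $G^B_{a_ia_j}+NZ_{ij}S_{a_ia_j}$. On $\Omega_N$ it satisfies the operator bound of \cite[Assumption~4.3]{Ahmed}. If $S\neq0$, its $L^2$ norm is of order $\sqrt N$, so the consistency condition of \cite[Assumption~8.3]{Ahmed} fails.
\end{Remark}

Put $\Theta_{ab}:=D_a^{-1}S_{ab}$, $\theta:=\max_{a,b}\|\Theta_{ab}\|$, and
\[
(\mathbf G_Z)_{ij}:=Z_{ij}\Theta_{a_ia_j}+N^{-1}D_{a_i}^{-1}G^B_{a_ia_j}.
\]
The graphon part $\mathbf G_0$ has bounded rank and norm, and $\mathbf G_Z-\mathbf G_0=\sum_{a,b}\Pi_aZ\Pi_b\otimes\Theta_{ab}$. Thus $\|\mathbf G_Z\|\le C$ on $\Omega_N$. Equation \eqref{eq:state} becomes
\begin{equation}\label{eq:vector}
dX_t=(\mathbf BX_t+\mathbf C\alpha_t)\,dt+\mathbf D\,dY_t,\qquad dY_t=\mathbf G_ZX_t\,dt+dW_t,\qquad X_0=Y_0=0 .
\end{equation}
The process $Y^i$ is the total input received by agent $i$. It is determined by the past of $X^i$ and $\alpha^i$.

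\begin{Definition}[Feedbacks and values]\label{def:feedback}
A feedback is a progressively measurable map $\phi:[0,T]\times C([0,T];\R^{Nd})\to\R^{Nm}$. It is \emph{decentralized} if each $\phi^i$ depends only on the path $X^i$. It is \emph{bounded} if $\int_0^T|\phi_t|^2dt$ is bounded uniformly over all paths. If \eqref{eq:state} with $\alpha=\phi(X)$ has a weak solution with $\E\int_0^T|\alpha_t|^2dt<\infty$, we set $J^N(\phi,Z):=\E\,\mathfrak c(X,\alpha)$. Otherwise $J^N(\phi,Z):=\infty$. The values are
\[
\VNc(Z):=\inf_\phi J^N(\phi,Z),\qquad \VNd(Z):=\inf_{\phi\ \mathrm{decentralized}}J^N(\phi,Z).
\]
\end{Definition}

Since $\mathbf D$ is invertible, Girsanov's theorem gives the following facts; see \cite[Chapter~7]{LS}. The law of such a weak solution is unique and is absolutely continuous with respect to the law of $\mathbf DW$. Up to a stopping time, it is determined by the drift up to that time. A bounded feedback has a weak solution for every $Z$.

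\begin{Remark}[Information structure]\label{rem:info}
The infima are taken for fixed $Z$, so every agent's rule may depend on the whole network. The decentralized class of \cite[Definition~11.1]{Ahmed} also lets agent $i$ observe $W^i$. This would reveal the field $(\mathbf G_ZX)^i$ without noise, and our results do not concern that larger class.
\end{Remark}

\begin{Lemma}[Reduction to bounded feedbacks]\label{lem:trunc}
For every feedback $\phi$ there are bounded feedbacks $\phi^{(k)}$, not depending on $Z$ and decentralized if $\phi$ is, such that $\limsup_kJ^N(\phi^{(k)},Z)\le J^N(\phi,Z)$ for every $Z$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:trunc}.
\end{proof}

\paragraph{Centralized Riccati equation.}
Let $\mathbf A:=\mathbf B+\mathbf D\mathbf G_Z$, and let $P$ solve
\begin{equation}\label{eq:riccati}
-\dot P_t=\mathbf Q+\mathbf A^\top P_t+P_t\mathbf A-P_t\mathbf C\mathbf R^{-1}\mathbf C^\top P_t,\qquad P_T=\mathbf H .
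\end{equation}
Set $\mathbf K_t:=\mathbf R^{-1}\mathbf C^\top P_t$. Completion of squares \cite{YZ} gives $\VNc(Z)=N^{-1}\int_0^T\Tr(\mathbf D^\top P_t\mathbf D)\,dt$ and, whenever the cost is finite, the fundamental relation
\begin{equation}\label{eq:fundamental}
J^N(\phi,Z)=\VNc(Z)+\E\int_0^T\big|\mathbf R^{1/2}(\alpha_t+\mathbf K_tX_t)\big|_N^2\,dt .
\end{equation}
Comparison with the zero control gives $0\preceq P_t\preceq C\,\Id$ on $\Omega_N$.

\section{Solution of the limiting problem}\label{sec:limit}

Let $F=(F_a)_{a\le M}\in\mathcal V^M$ and $(\mathcal I_af)(t):=\int_0^te^{B_a(t-s)}f(s)\,ds$. An agent of type $a$ who uses $\alpha^i=F_a\dot Y^i$ has the state $X^i=\Lambda_a\dot Y^i$, where
\[
\Lambda_a:=\mathcal I_a(D_a+C_aF_a).
\]
Its individual cost is described by the operator
\[
O_a:\mathsf H\to\mathsf H\oplus\mathsf U\oplus\R^d,\qquad
O_af:=\big(Q_a^{1/2}\Lambda_af,\ R_a^{1/2}F_af,\ H_a^{1/2}(\Lambda_af)(T)\big).
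\]
By Cauchy--Schwarz, with $\lambda=C(1+\max_a\|F_a\|_2)$,
\begin{equation}\label{eq:volterra}
|(\Lambda_af)(t)|^2\le\lambda^2\int_0^t|f(s)|^2ds,\qquad t\in[0,T].
\end{equation}
In particular $\Lambda_a$ and $O_a$ are Hilbert--Schmidt. Iterating \eqref{eq:volterra} shows that a product of $k$ operators with this property has norm at most $(\lambda^2T)^{k/2}/\sqrt{k!}$.

For a family $\Sigma=(\Sigma_a)$ of bounded self-adjoint operators on $\mathsf H$, put
\[
\mathcal T_F(\Sigma)_a:=\sum_b\pi_b\,\Theta_{ab}\Lambda_b\Sigma_b\Lambda_b^*\Theta_{ab}^\top .
\]
The limiting input covariance and the limiting cost are defined by
\begin{equation}\label{eq:limit}
\Sigma_a^F=\Id+\mathcal T_F(\Sigma^F)_a,\qquad
\mathcal J(F):=\sum_a\pi_a\Tr\big(O_a\Sigma_a^FO_a^*\big).
\end{equation}
The identity in the first equation accounts for the private noise, and the second term for the states of the other agents. For a word $w=(b_0,\dots,b_k)$ of types, $k\ge0$, set
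\[
\pi_w:=\pi_{b_0}\cdots\pi_{b_k},\qquad
O_w:=O_{b_0}\Theta_{b_0b_1}\Lambda_{b_1}\cdots\Theta_{b_{k-1}b_k}\Lambda_{b_k}.
\]

\begin{Lemma}[Solvability and comparison]\label{lem:comparison}
The equation in \eqref{eq:limit} has a unique bounded solution, and
\begin{equation}\label{eq:series}
\mathcal J(F)=\sum_w\pi_w\|O_w\|_2^2<\infty .
\end{equation}
If $\gamma\in\R$ and $\Sigma_a\succeq\gamma\,\Id+\mathcal T_F(\Sigma)_a$ for all $a$, then $\Sigma_a\succeq\gamma\Sigma_a^F$ for all $a$.
\end{Lemma}
\begin{proof}
The map $\mathcal T_F$ is linear and order preserving. For the norm $\max_a\|\Sigma_a\|$, its $k$-th power has norm at most $(\theta^2\lambda^2T)^k/k!$. Hence $\Sigma^F=\sum_k\mathcal T_F^k(\Id)$ is the unique solution, and expanding the powers gives \eqref{eq:series}. Iterating the assumed inequality gives $\Sigma\succeq\gamma\sum_{k<n}\mathcal T_F^k(\Id)+\mathcal T_F^n(\Sigma)$. We then let $n\to\infty$.
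\end{proof}

\begin{Proposition}[Existence of an optimal kernel]\label{prop:existence}
The infimum
\begin{equation}\label{eq:Vdec}
\Vd:=\inf_{F\in\mathcal V^M}\mathcal J(F)
\end{equation}
is attained.
\end{Proposition}
\begin{proof}
Since $\mathcal J(F)\ge\sum_a\pi_a\|R_a^{1/2}F_a\|_2^2$, a minimizing sequence has a subsequence $F^n$ converging weakly in the Hilbert space $\mathcal V^M$ to some $F$. Then $O_a^n\to O_a$ in the weak operator topology. Since $\mathcal I_a$ is compact, $\Lambda_a^n\to\Lambda_a$ in the strong operator topology. All these operators are uniformly bounded, so $O_w^n\to O_w$ in the weak operator topology for every $w$. The Hilbert--Schmidt norm is lower semicontinuous for that topology, and Fatou's lemma in \eqref{eq:series} concludes.
\end{proof}

From now on $F^*$ denotes a minimizer.

\section{Lifted linear feedback and the centralized value}\label{sec:lift}

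For $w=(b_0,\dots,b_k)$, let $Z_w:=\Pi_{b_0}Z\Pi_{b_1}\cdots Z\Pi_{b_k}$.

\begin{Lemma}[Moments of the network]\label{lem:moments}
For every fixed product of the matrices $Z,Z^\top,\Pi_1,\dots,\Pi_M$, the normalized trace $N^{-1}\Tr$ converges in $L^2(\P_Z)$ to a constant which does not depend on the law of the entries. Moreover, $N^{-1}\Tr(Z_wZ_{w'}^\top)\to\pi_w\mathbf 1_{\{w=w'\}}$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

The rule $\alpha^i=F_{a_i}\dot Y^i$ is a decentralized feedback. Indeed, for $i\in I_a^N$ put $\widetilde Y_t^i:=D_a^{-1}(X_t^i-\int_0^tB_aX_s^i\,ds)$. The rule is equivalent to $\alpha^i=\widetilde F_a\dot{\widetilde Y}{}^i$ with $\widetilde F_a:=(\Id+F_aD_a^{-1}C_a)^{-1}F_a$. This operator belongs to $\mathcal V$, because Hilbert--Schmidt Volterra operators have spectral radius zero. The stochastic integral has a progressively measurable version as a function of $X^i$. We denote the resulting feedback by $\phi^F$. It does not depend on $Z$.

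\begin{Proposition}[Cost of the lifted feedback]\label{prop:lift}
For every $F\in\mathcal V^M$, $J^N(\phi^F,Z)\to\mathcal J(F)$ in probability.
\end{Proposition}
\begin{proof}
We work on $\Omega_N$. Let $\mathbf F,\mathbf\Lambda,\mathbf O$ be the block diagonal operators on $\mathsf H^N$ with blocks $F_{a_i},\Lambda_{a_i},O_{a_i}$. The operator $\mathbf G_Z\mathbf\Lambda$ satisfies \eqref{eq:volterra} with a constant independent of $N$. Hence $\mathbf T:=\sum_{k\ge0}(\mathbf G_Z\mathbf\Lambda)^k$ converges in operator norm, uniformly in $N$. The closed-loop system has the strong solution $X=\mathbf\Lambda\mathbf T\dot W$, $\alpha=\mathbf F\mathbf T\dot W$.

By \eqref{eq:volterra}, the covariance matrix of $X_t$ has bounded operator norm. The parts of $\mathbf Q$ and $\mathbf H$ coming from $G^Q$ and $G^H$ have bounded rank and norm. It\^o's isometry therefore gives
\[
J^N(\phi^F,Z)=N^{-1}\|\mathbf O\mathbf T\|_2^2+O(N^{-1}).
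\]
Since $N^{-1}\|\mathbf O\|_2^2\le C$, the series for $\mathbf T$ may be truncated at a fixed order, with an error which is small uniformly in $N$. Since $\|\mathbf G_0\mathbf\Lambda\|_2\le C$, replacing $\mathbf G_Z$ by $\mathbf G_Z-\mathbf G_0$ in the truncated series changes the cost by $O(N^{-1/2})$. Finally,
\[
\mathbf O\big((\mathbf G_Z-\mathbf G_0)\mathbf\Lambda\big)^k=\sum_{w=(b_0,\dots,b_k)}Z_w\otimes O_w .
\]
Lemma~\ref{lem:moments} and \eqref{eq:series} give the result.
\end{proof}

We shall use the following non-degeneracy condition: for some types $a,b$,
\begin{equation}\label{eq:ND}
C_a^\top H_aS_{ab}\ne0,\qquad\text{or}\qquad H_1=\dots=H_M=0\ \text{ and }\ C_a^\top Q_aS_{ab}\ne0 .
\end{equation}

\begin{Proposition}[Centralized limit and strict gap]\label{prop:cent}
The values $\VNc(Z)$ converge in probability to a constant $\Vc\le\Vd$, which depends neither on the law of the entries nor on $G^B,G^Q,G^H$. Under \eqref{eq:ND}, $\Vc<\Vd$.
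\end{Proposition}
\begin{proof}
We work on $\Omega_N$.

\medskip\noindent\textit{Step 1: convergence.}
The vector field in \eqref{eq:riccati} is bounded and Lipschitz on operator-norm balls, uniformly in $N$. Its Euler scheme thus approximates $P$ in operator norm, uniformly in $N$. Each iterate is a fixed polynomial in the coefficient matrices. Monomials containing $G^B$, $G^Q$ or $G^H$ have bounded rank and norm, and their normalized traces vanish. Lemma~\ref{lem:moments} applies to the other monomials. This proves convergence, and $\Vc\le\Vd$ follows from Proposition~\ref{prop:lift}.

\medskip\noindent\textit{Step 2: the centralized gain is not block diagonal.}
Assume \eqref{eq:ND}. Let $\mathbf K_t^{\mathrm{off}}$ be $\mathbf K_t$ with its diagonal blocks removed, and put $\omega(t):=N^{-1}\|\mathbf K_t^{\mathrm{off}}\mathbf D\|_2^2\le C$. Let $\mathbf S$ have blocks $Z_{ij}S_{a_ia_j}$ and let $\mathbf H_0:=\operatorname{diag}(H_{a_i})$. Up to a block diagonal matrix and a matrix of bounded rank and norm, Taylor's formula gives
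\[
P_{T-s}=s(\mathbf H_0\mathbf S+\mathbf S^\top\mathbf H_0)+O(s^2)
\]
in operator norm. The entries $Z_{ij}$ and $Z_{ji}$ are independent for $i\ne j$. By Chebyshev's inequality,
\[
N^{-1}\big\|\big(\mathbf C^\top(\mathbf H_0\mathbf S+\mathbf S^\top\mathbf H_0)\big)^{\mathrm{off}}\big\|_2^2
\longrightarrow\sum_{a,b}\pi_a\pi_b\big(\|C_a^\top H_aS_{ab}\|_2^2+\|C_a^\top S_{ba}^\top H_b\|_2^2\big)
\]
in probability. The limit is positive in the first case of \eqref{eq:ND}. In the second case, the expansion reads $\frac{s^2}2(\mathbf Q_0\mathbf S+\mathbf S^\top\mathbf Q_0)+O(s^3)$ with $\mathbf Q_0:=\operatorname{diag}(Q_{a_i})$, and the same computation applies. Removing diagonal blocks does not increase $\|\cdot\|_2$. Hence, for some $\omega_0>0$, we have $\int_{T/2}^T\omega(t)\,dt\ge\omega_0$ with probability tending to one.

\medskip\noindent\textit{Step 3: testing against the recent noise of the other agents.}
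Let $(X,\alpha)$ be driven by $\phi^{F^*}$. For $0<s\le T/2\le t\le T$, put $\zeta_t:=\mathbf K_t^{\mathrm{off}}\mathbf D(W_t-W_{t-s})$, so that $\E|\zeta_t|_N^2=s\,\omega(t)$. The drift $\beta$ of $X$ satisfies $\E\int_0^T|\beta_t|_N^2dt\le C$. Hence $\int_{T/2}^T\E|\int_{t-s}^t\beta_r\,dr|_N^2\,dt\le Cs^2$. As $\zeta_t$ is independent of $X_{t-s}$,
\[
\int_{T/2}^T\E\langle\zeta_t,\mathbf K_tX_t\rangle_N\,dt\ge s\omega_0-Cs^{3/2}.
\]
The variable $\zeta_t^i$ is centered and independent of the pair formed by $W^i$ and the past of $W$ at time $t-s$. The control $\alpha_t^i$ differs from a function of this pair by
\[
\int_{t-s}^tF^*_{a_i}(t,r)\big(\mathbf G_Z(X_r-X_{t-s})\big)^i\,dr .
\]
Since $\E|X_r-X_{t-s}|_N^2\le Cs$, the mean square of this remainder, averaged over $i$ and integrated in $t$, is at most $Cs^2$. Thus $|\int_{T/2}^T\E\langle\zeta_t,\alpha_t\rangle_N\,dt|\le Cs^{3/2}$. Fix $s$ small. By Cauchy--Schwarz, $\E\int_0^T|\alpha_t+\mathbf K_tX_t|_N^2dt$ is bounded below by a positive constant independent of $N$. Now use \eqref{eq:fundamental} and Proposition~\ref{prop:lift}.
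\end{proof}

\section{Lower bound for nonlinear feedbacks}\label{sec:lower}

Throughout this section we fix $\eps>0$ with $3\eps\le\Vd$. In \S\ref{ss:sampling} we replace a feedback by a discrete-time kernel, at a small cost in entropy. In \S\ref{ss:geometry} we prove a deterministic obstruction to low-cost trajectories. In \S\ref{ss:replica} we turn it into a bound on high moments. Unless stated otherwise, constants depend neither on the time step nor on the feedback.

\subsection{Sampling and a finite family of kernels}\label{ss:sampling}

Let $\tau=T/n\le1/2$, $t_k=k\tau$ and $p:=nd$. We order the coordinates of $\R^p=(\R^d)^n$ by time first. The step embedding
\[
\mathsf E:\R^p\to\mathsf H,\qquad \mathsf Ez:=\tau^{-1/2}\sum_{k=0}^{n-1}z_k\mathbf 1_{[t_k,t_{k+1})},
\]
is an isometry. A \emph{sample} is a sequence $(y,u)=(y_k,u_k)_{0\le k<n}$ with $y_k\in(\R^d)^N$ and $u_k\in(\tau\mathbb Z^m)^N$. We identify $u$ with the step function equal to $u_k$ on $[t_k,t_{k+1})$, and define
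\[
x^i:=\mathcal I_{a_i}(D_{a_i}\mathsf Ey^i+C_{a_i}u^i),\qquad x_k^\circ:=\sqrt\tau\,x_{t_k}.
\]
Thus $x_k^{\circ i}$ is a linear function of $(y_l^i,u_l^i)_{l<k}$, with coefficients depending only on the type of $i$.

A \emph{causal kernel} is a probability mass function $\kappa(u|y)$ in $u$, Borel in $y$, for which the marginal of $(u_0,\dots,u_k)$ depends only on $(y_0,\dots,y_{k-1})$, for every $k$. We set
\begin{equation}\label{eq:Q}
\Q_{Z,\kappa}(dy,u):=\kappa(u|y)\prod_{k=0}^{n-1}\varphi(y_k-\mathbf G_Zx_k^\circ)\,dy .
\end{equation}
This is the law of the sample obtained by drawing $u_0,y_0,u_1,y_1,\dots$ in turn. Each $u_k$ is drawn from its conditional law under $\kappa$, and $y_k$ is $\mathbf G_Zx_k^\circ$ plus a new standard Gaussian vector. For a constant $E_*$, the set of \emph{low-cost samples} is
\[
\mathcal B:=\Big\{(y,u):\ \mathfrak c(x,u)\le\Vd-\eps,\quad\sum_k\big(|x_k^\circ|_N^2+\tau|y_k|_N^2\big)\le E_*\Big\}.
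\]

\begin{Lemma}[Sampling]\label{lem:sampling}
There are constants $E_*,c_1,\tau_1>0$, independent of $N$, such that the following holds for $\tau\le\tau_1$.
\begin{enumerate}
\item[(a)] To every bounded feedback $\phi$ one can associate a causal kernel $\kappa$, not depending on $Z$, such that
\begin{equation}\label{eq:sampling}
\|Z\|\le z_*\ \text{ and }\ J^N(\phi,Z)\le\Vd-3\eps\quad\Longrightarrow\quad\Q_{Z,\kappa}(\mathcal B)\ge e^{-c_1(1+\tau N)} .
\end{equation}
\item[(b)] There is a finite set $\mathcal N_\tau$ of one-agent causal kernels, independent of $N$, such that for decentralized $\phi$ one can take $\kappa(u|y)=\prod_i\kappa^i(u^i|y^i)$ with all $\kappa^i\in\mathcal N_\tau$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\textit{Step 1: construction of the kernel.}
On path space, $\alpha=\phi(X)$ and $Y$ are functions of $X$ which do not involve $Z$. Let $\P$ be the closed-loop law. Let $\P^0$ be the closed-loop law when $\mathbf G_Z$ is replaced by zero, so that $Y$ is a Brownian motion under $\P^0$. To both we adjoin independent standard Gaussian vectors $\zeta_k\in\R^{Nd}$. Define
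\[
\omega_k:=\tau^{-1/2}(Y_{t_{k+1}}-Y_{t_k}),\qquad y_k:=\sqrt{1-\tau}\,\omega_k+\sqrt\tau\,\zeta_k .
\]
Let $u_0:=0$. For $k\ge1$, let $u_k$ be $\tau^{-1}\int_{t_{k-1}}^{t_k}\alpha_t\,dt$, with each coordinate rounded down to $\tau\mathbb Z$.

Under $\P^0$, the vector $y$ is standard Gaussian, and $\omega$ given $y$ is Gaussian with mean $\sqrt{1-\tau}\,y$ and covariance $\tau\Id$. Moreover, $u$ and $y$ are independent given $\omega$. If $g(u|\omega)$ is the conditional law of $u$ given $\omega$, then the conditional law of $u$ given $y$ is
\[
\kappa(u|y):=\int g\big(u\,\big|\,\sqrt{1-\tau}\,y+\sqrt\tau\,z\big)\varphi(z)\,dz .
\]
This function and its marginals are $\tau^{-1/2}$-Lipschitz in $y$. The kernel is causal, because $(y_l)_{l\ge k}$ is independent of $(u_0,\dots,u_k,y_0,\dots,y_{k-1})$ under $\P^0$.

\medskip\noindent\textit{Step 2: the sample has low cost with positive probability.}
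Assume the left-hand side of \eqref{eq:sampling}, and take expectations under $\P$. Coercivity of $\mathbf R$ and Gronwall's lemma give $\E\int_0^T|\alpha_t|_N^2dt+\sup_t\E|X_t|_N^2\le C$. They also give $\E|X_t-X_s|_N^2+\E|Y_t-Y_s|_N^2\le C|t-s|$. From the definitions of $u$ and $y$,
\[
\sup_t\E\Big|\int_0^t(\alpha-u)\,ds\Big|_N^2+\sup_t\E\Big|Y_t-\int_0^t\mathsf Ey\,ds\Big|_N^2\le C\tau .
\]
Subtracting the equations for $X$ and $x$, we obtain
\begin{equation}\label{eq:Xx}
\sup_t\E|X_t-x_t|_N^2\le C\tau .
\end{equation}
By Jensen's inequality, averaging and delaying the control do not increase its cost. Rounding changes the expected cost by $O(\tau)$. Thus $\E\,\mathfrak c(x,u)\le J^N(\phi,Z)+C\sqrt\tau\le\Vd-2\eps$ for $\tau\le\tau_1$. Markov's inequality gives $\P(\mathfrak c(x,u)\le\Vd-\eps)\ge\eps/\Vd$. The sum in the definition of $\mathcal B$ has expectation at most $C$. We can therefore fix $E_*$, independently of $\tau$, so that
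\begin{equation}\label{eq:PB}
\P\big((y,u)\in\mathcal B\big)\ge\eps/(2\Vd).
\end{equation}

\medskip\noindent\textit{Step 3: entropy.}
Let $\mu$ and $\mu^0$ be the laws of $(y,u)$ under $\P$ and $\P^0$. Put $h_t:=\mathbf G_ZX_t$, and $\widetilde h_t:=\mathbf G_Zx_{t_k}$ on $[t_k,t_{k+1})$. Girsanov's theorem and data processing give $\Ent(\mu|\mu^0)\le\frac12\E\int_0^T|h_t|^2dt$. By \eqref{eq:Q},
\[
\log\frac{d\Q_{Z,\kappa}}{d\mu^0}=\sum_k\Big(\langle\mathbf G_Zx_k^\circ,y_k\rangle-\frac12|\mathbf G_Zx_k^\circ|^2\Big).
\]
The variable $x_k^\circ$ is independent of $W_{t_{k+1}}-W_{t_k}$ and of $\zeta_k$. The expectation of the last display is therefore $\E\int_0^T(\sqrt{1-\tau}\,\langle\widetilde h_t,h_t\rangle-\frac12|\widetilde h_t|^2)\,dt$. Subtracting, and using \eqref{eq:Xx},
\begin{equation}\label{eq:entropy}
\Ent(\mu\,|\,\Q_{Z,\kappa})\le\frac12\E\int_0^T|h_t-\widetilde h_t|^2dt+\tau\,\E\int_0^T|h_t||\widetilde h_t|\,dt\le C\tau N .
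\end{equation}
Assertion (a) follows from \eqref{eq:entineq}, \eqref{eq:PB} and \eqref{eq:entropy}.

\medskip\noindent\textit{Step 4: decentralized feedbacks.}
In this case the agents are independent under $\P^0$, by uniqueness in law. Hence $\kappa=\prod_i\kappa^i$, where each $\kappa^i$ is a one-agent causal kernel which is $\tau^{-1/2}$-Lipschitz in $y^i$.

Let $\chi$ be the probability mass function on $(\tau\mathbb Z^m)^n$ proportional to $e^{-|u^i|}$. For $\varrho\ge1$, let $\mathcal K_\varrho:=\{|y^i|^2+|u^i|^2\le\varrho^2\}$. By the Arzel\`a--Ascoli theorem, there is a finite family of one-agent causal kernels such that every $\tau^{-1/2}$-Lipschitz causal kernel $\kappa^i$ satisfies $\kappa^i\le\widetilde\kappa^i+\tau\chi$ on $\mathcal K_\varrho$, for some member $\widetilde\kappa^i$ of the family. The kernel $\bar\kappa^i:=(1-\tau)\widetilde\kappa^i+\tau\chi$ is causal. On $\mathcal K_\varrho$ we have $\kappa^i/\bar\kappa^i\le(1-\tau)^{-1}$, and everywhere $\kappa^i/\bar\kappa^i\le1/(\tau\chi)$. Consequently,
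\[
\log\frac{\kappa^i}{\bar\kappa^i}\le2\tau+\frac{C(\tau)}\varrho\big(|y^i|^2+|u^i|^2\big),
\]
where $C(\tau)$ does not depend on $\varrho$. Step 2 gives $\sum_i\E(|y^i|^2+|u^i|^2)\le CN/\tau$. For $\varrho$ large, depending on $\tau$ but not on $N$, replacing $\kappa$ by $\prod_i\bar\kappa^i$ increases the entropy in \eqref{eq:entropy} by at most $3\tau N$. This proves (b), after enlarging $c_1$ independently of $\tau$.
\end{proof}

\subsection{A deterministic obstruction to low cost}\label{ss:geometry}

For each type $a$, let $e_1^a,\dots,e_p^a$ be orthonormal vectors of $\R^{I_a^N}$, orthogonal to the constant vector. Given elements $v^1,\dots,v^N$ of a Hilbert space, define the linear map
\[
\widehat v_a\,z:=N_a^{-1/2}\sum_{s=1}^pz_s\sum_{i\in I_a^N}e_s^a(i)\,v^i,\qquad z\in\R^p .
\]
For a sample, this gives $p\times p$ matrices $\widehat y_a$ and $\widehat x_a^\circ$, and maps $\widehat u_a:\R^p\to\mathsf U$ and $\widehat x_a:\R^p\to\mathsf H$. Bessel's inequality gives $\|\widehat v_a\|_2^2\le N_a^{-1}\sum_{i\in I_a^N}|v^i-v|^2$ for any fixed $v$. The matrices $\Theta_{ab}$ act on $\R^p=(\R^d)^n$ block by block.

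\begin{Lemma}\label{lem:geometry}
There are $\tau_2,\rho_0>0$, independent of $N$, with the following property. Let $\tau\le\tau_2$ and $(y,u)\in\mathcal B$. Suppose that, for every type $a$:
\begin{enumerate}
\item[(i)] $\widehat y_a=L_a(\Id+\rho_a)$, where $L_a$ and $\rho_a$ are lower triangular;
\item[(ii)] the value of $\widehat u_az$ on $[t_k,t_{k+1})$ depends only on the blocks of $z$ with time index less than $k$;
\item[(iii)] $\displaystyle\Id+\sum_b\pi_b\,\Theta_{ab}\widehat x_b^\circ(\widehat x_b^\circ)^\top\Theta_{ab}^\top\preceq L_aL_a^\top\preceq(1+\theta^2E_*)\Id$.
\end{enumerate}
Then $\max_a\|\rho_a\|\ge\rho_0$.
\end{Lemma}
\begin{proof}
We may assume that $\rho:=\max_a\|\rho_a\|\le1/2$. By (i) and (iii), $\widehat y_a$ is lower triangular and invertible, with $\|\widehat y_a^{-1}\|\le2$ and $\|\widehat y_a\|\le C$. Since $\mathfrak c(x,u)\le\Vd$, we also have $\|\widehat u_a\|_2\le C$. Define
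\[
F_a:=\widehat u_a\widehat y_a^{-1}\mathsf E^*,\qquad \mathsf P:=\Id-\mathsf E\mathsf E^*,\qquad
\Sigma_a:=\mathsf E\widehat y_a\widehat y_a^\top\mathsf E^*+\mathsf P .
\]
By (ii), $F_a\in\mathcal V$. Let $\Lambda_a$ and $O_a$ be the operators of Section~\ref{sec:limit} for this $F$. By linearity,
\[
\widehat u_a=F_a\mathsf E\widehat y_a,\qquad\widehat x_a=\Lambda_a\mathsf E\widehat y_a .
\]
Moreover, $F_a\mathsf P=0$, so $\Lambda_a\mathsf P=\mathcal I_aD_a\mathsf P$. For each $t$, the function $s\mapsto\mathbf 1_{\{s\le t\}}e^{B_a(t-s)}D_a$ is within $C\sqrt\tau$ in $L^2$ of a step function on the grid. Hence
\begin{equation}\label{eq:fine}
\|\Lambda_a\mathsf P\|_2^2+\|O_a\mathsf P\|_2^2\le C\tau .
\end{equation}

We first bound the cost associated with $\Sigma$. The subspace of vectors which are constant on each type is invariant under $\mathbf Q$. On its orthogonal complement, $\mathbf Q$ coincides with $\operatorname{diag}(Q_{a_i})$. As $\mathbf Q\succeq0$,
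\[
\langle x_t,\mathbf Qx_t\rangle_N\ge N^{-1}\sum_i\big|Q_{a_i}^{1/2}(x_t^i-\bar x_t^{a_i})\big|^2,
\]
where $\bar x^a$ is the average over type $a$. The same holds for $\mathbf H$. Bessel's inequality gives $\sum_a\pi_a\|O_a\mathsf E\widehat y_a\|_2^2\le\mathfrak c(x,u)$. With \eqref{eq:fine},
\begin{equation}\label{eq:costSigma}
\sum_a\pi_a\Tr(O_a\Sigma_aO_a^*)\le\Vd-\eps+C\tau .
\end{equation}

We next compare $\Sigma$ with $\Sigma^F$. For $|z|=1$, the path $f=\widehat x_az$ solves $\dot f=B_af+C_a\widehat u_az+D_a\mathsf E\widehat y_az$ with $f(0)=0$. Thus $\|\dot f\|_{\mathsf H}\le C$. The function $\mathsf E\widehat x_a^\circ z$ equals $f(t_k)$ on $[t_k,t_{k+1})$. It follows that $\|\widehat x_a\|\le C$ and $\|\widehat x_a-\mathsf E\widehat x_a^\circ\|\le C\tau$. Also $\|\widehat y_a\widehat y_a^\top-L_aL_a^\top\|\le C\rho$. Using (iii), we find
\[
\Sigma_a\succeq\big(1-C(\rho+\tau)\big)\Id+\sum_b\pi_b\,\Theta_{ab}\widehat x_b\widehat x_b^*\Theta_{ab}^\top .
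\]
Now $\Lambda_b\Sigma_b\Lambda_b^*=\widehat x_b\widehat x_b^*+\Lambda_b\mathsf P\Lambda_b^*$. By \eqref{eq:fine}, $\Sigma_a\succeq\gamma\,\Id+\mathcal T_F(\Sigma)_a$ with $\gamma=1-C(\rho+\tau)$. If $\gamma\ge0$, Lemma~\ref{lem:comparison} and \eqref{eq:costSigma} give
\[
\gamma\Vd\le\gamma\mathcal J(F)\le\Vd-\eps+C\tau .
\]
Whatever the sign of $\gamma$, the sum $\rho+\tau$ is therefore bounded below by a positive constant independent of $N$ and $\tau$. This proves the lemma.
\end{proof}

\subsection{High moments with respect to the network}\label{ss:replica}

Set $c_0:=\rho_0^2\min_a\pi_a/16$. This constant does not depend on $\tau$, which will let it dominate the loss in \eqref{eq:sampling}. We first treat Gaussian matrices, allowing a few exceptional rows and columns.

\begin{Proposition}[Gaussian moment bound]\label{prop:replica}
For each $\tau\le\tau_2$ there is $\delta_0>0$ with the following property. Let $U\subset\{1,\dots,N\}$ and let $\ell\ge1$ be an integer with $|U|+\ell\le\delta_0N$. Suppose that the entries $Z_{ij}$ with $i\in U$ or $j\in U$ are deterministic, and that the others are independent $\mathcal N(0,1/N)$ variables. Then, for every causal kernel $\kappa$,
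\[
\E_Z\big[\Q_{Z,\kappa}(\mathcal B)^\ell\big]\le e^{-c_0\ell N}.
\]
\end{Proposition}
\begin{proof}
Draw $Z$, and then $\ell$ independent samples of law $\Q_{Z,\kappa}$, which we call replicas. The left-hand side is the probability that all replicas lie in $\mathcal B$. It suffices to show that each replica lies in $\mathcal B$ with probability at most $e^{-c_0N}$, conditionally on the earlier ones. All probabilities in this proof are joint in $Z$ and the replicas.

\medskip\noindent\textit{Step 1: the posterior law of the network.}
Put $I_a':=I_a^N\setminus U$, and let $Z^a$ be the block of $Z$ with rows in $I_a'$ and columns in $U^c$. We reveal the replicas one after the other. At time $k$ of a replica we reveal $u_k$, then $(y_k^i)_{i\in U}$, and then, for each type $a$ and each coordinate $r\le d$, the vector $\mathsf y=((y_k^i)_r)_{i\in I_a'}$. Such an observation has the form
\[
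\mathsf y=Z^a\mathsf q+\mathsf b+\mathsf w,\qquad \mathsf q:=\big((\Theta_{aa_j}x_k^{\circ j})_r\big)_{j\notin U},
\]
where $\mathsf w$ is a new standard Gaussian vector. The query $\mathsf q$ and the vector $\mathsf b$ are determined by the past. Moreover, $\mathsf b$ lies in the span $\mathcal W^0_a$ of the constant vector and of the columns $(Z_{ij})_{i\in I_a'}$, $j\in U$.

In the likelihood of the revealed variables, the factors coming from $\kappa$ do not involve $Z$. Each other factor is Gaussian and involves a single row. Given the past, the rows of the blocks $Z^a$ are therefore independent and Gaussian. Those of type $a$ have the common covariance
\begin{equation}\label{eq:posterior}
\Gamma=\Big(N\,\Id+\sum\mathsf q\mathsf q^\top\Big)^{-1},
\end{equation}
where the sum runs over the past queries of type $a$.

Fix a replica and a type $a$, and number its observations by $s=1,\dots,p$. Let $\bar Z_s$ be the conditional mean of $Z^a$ just before $\mathsf y_s$ is revealed, and let $\Gamma_s$ be the covariance \eqref{eq:posterior} at that moment. Put
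\[
\sigma_s:=(1+\mathsf q_s^\top\Gamma_s\mathsf q_s)^{1/2},\qquad
\nu_s:=\frac{\mathsf y_s-\mathsf b_s-\bar Z_s\mathsf q_s}{\sigma_s},\qquad
g_s:=\frac{\Gamma_s\mathsf q_s}{\sigma_s}.
\]
Given the past, $\nu_s$ is a standard Gaussian vector of $\R^{I_a'}$. The Gaussian update formulas are
\begin{equation}\label{eq:update}
\bar Z_{s+1}=\bar Z_s+\nu_sg_s^\top,\qquad\Gamma_{s+1}=\Gamma_s-g_sg_s^\top .
\end{equation}
Let $L_a$ be the lower triangular matrix with $(L_a)_{ss}=\sigma_s$ and $(L_a)_{ss'}=\langle\mathsf q_s,g_{s'}\rangle$ for $s'<s$. Summing \eqref{eq:update} gives
\begin{equation}\label{eq:cholesky}
\mathsf y_s=\mathsf b_s+\bar Z_1\mathsf q_s+\sum_{s'\le s}(L_a)_{ss'}\nu_{s'},\qquad
(L_aL_a^\top)_{ss'}=\delta_{ss'}+\mathsf q_s^\top\Gamma_1\mathsf q_{s'} .
\end{equation}

\medskip\noindent\textit{Step 2: orthonormal vectors.}
Let $\mathcal W_s\subset\R^{I_a'}$ be spanned by $\mathcal W^0_a$ and by the restrictions to $I_a'$ of all scalar coordinates of $u$ and $y$ revealed before $\mathsf y_s$, in this replica or in earlier ones. Put $\Delta:=2+2|U|+\ell n(d+m)$. The codimension $k_s$ of $\mathcal W_s$ satisfies
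\[
N_a-\Delta+1\le k_s\le N_a .
\]
We take $\delta_0$ small enough that $\Delta\le\min_aN_a$. The prior mean of $Z^a$ is zero. By induction on \eqref{eq:update}, the range of $\bar Z_s$ lies in $\mathcal W_s$, and $\nu_s\in\mathcal W_s+\R\mathsf y_s$.

Let $e_s^a$ be the normalized component of $\nu_s$ orthogonal to $\mathcal W_s$, extended by zero on $U$. It is well defined almost surely, and both $\nu_s$ and $e_s^a$ lie in $\mathcal W_{s'}$ for $s'>s$. Thus $e_1^a,\dots,e_p^a$ are orthonormal and orthogonal to the constants, and the matrix
\[
(\rho_a)_{ss'}:=N_a^{-1/2}\langle\nu_s,e_{s'}^a\rangle-\delta_{ss'}
\]
is lower triangular.

\medskip\noindent\textit{Step 3: verification of the hypotheses of Lemma~\ref{lem:geometry}.}
Suppose that the current replica lies in $\mathcal B$. The vector $\mathsf b_s+\bar Z_1\mathsf q_s$ belongs to $\mathcal W_1$, so it is orthogonal to every $e_{s'}^a$. The first identity in \eqref{eq:cholesky} then gives (i). The coordinates of $u_k$ lie in $\mathcal W_s$ whenever $s$ has time index at least $k$, which gives (ii).

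For (iii) we use the second identity in \eqref{eq:cholesky}. The upper bound follows from $\Gamma_1\preceq N^{-1}\Id$ and $N^{-1}\sum_s|\mathsf q_s|^2\le\theta^2E_*$. For the lower bound, consider a query made during an earlier replica. Its restriction to $I_b'$ is a linear combination of the coordinates of $y$ and $u$ in that replica. It is therefore orthogonal to every $e_{s'}^b$. Viewing these vectors in $\R^{U^c}$, formula \eqref{eq:posterior} gives $\Gamma_1e_{s'}^b=N^{-1}e_{s'}^b$ for all $b$ and $s'$. Hence
\[
\Gamma_1\succeq N^{-1}\sum_{b,s'}e_{s'}^b(e_{s'}^b)^\top .
\]
Since $N^{-1/2}\langle\mathsf q_s,e_{s'}^b\rangle=\sqrt{\pi_b}\,(\Theta_{ab}\widehat x_b^\circ)_{ss'}$, the lower bound in (iii) follows. Lemma~\ref{lem:geometry} now shows that $\|\rho_a\|_2\ge\rho_0$ for some $a$.

\medskip\noindent\textit{Step 4: probability of this deviation.}
Given the past before $\mathsf y_s$, the variable $N_a\sum_{s'}(\rho_a)_{ss'}^2$ has the law of $\xi+(\chi-\sqrt{N_a})^2$. Here $\chi\ge0$, and $\xi$ and $\chi^2$ are independent chi-square variables with $s-1$ and $k_s$ degrees of freedom. The Gaussian Poincar\'e inequality gives $\sqrt{k_s-1}\le\E\chi\le\sqrt{N_a}$, so that
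\[
(\chi-\sqrt{N_a})^2\le2(\chi-\E\chi)^2+2\Delta .
\]
Gaussian concentration for $1$-Lipschitz functions gives $\E\exp(\frac14(\chi-\E\chi)^2)\le\sqrt2$. Also $\E e^{\xi/8}\le e^p$. The conditional expectation of $\exp(\frac18N_a\sum_{s'}(\rho_a)_{ss'}^2)$ is thus at most $\sqrt2\,e^{p+\Delta/4}\le e^{2\Delta}$.

We apply this for $s=p,\dots,1$, and then use Markov's inequality. Given the earlier replicas, the probability that $\max_a\|\rho_a\|_2\ge\rho_0$ is at most $Me^{2p\Delta-2c_0N}$. Since $1\le\Delta\le(2+n(d+m))\delta_0N$, this is at most $e^{-c_0N}$ for $\delta_0$ small.
\end{proof}

\begin{Proposition}[General entries]\label{prop:lindeberg}
Under Assumption~\ref{ass:disorder}, for fixed $\tau\le\tau_2$ and fixed $\ell\ge1$,
\[
\sup_\kappa\E_Z\big[\Q_{Z,\kappa}(\mathcal B)^\ell\big]\le e^{-c_0\ell N+o(N)} .
\]
\end{Proposition}
\begin{proof}
In this proof constants may depend on $\tau$ and $\ell$. For a point of $\mathcal B^\ell$, let $\mathbf y^i,\mathbf x^i,\mathbf g^i\in\R^{\ell p}$ collect $y^i$, $x^{\circ i}$ and $(\mathbf G_0x^\circ)^i$ over the $\ell$ samples. Then $\sum_i(|\mathbf y^i|^2+|\mathbf x^i|^2)\le CN$ and $|\mathbf g^i|\le C$. The rows of $Z$ are independent. The quantity to be estimated is therefore the integral over $\mathcal B^\ell$ of the $\ell$ factors $\kappa$, multiplied by $\prod_if_i$, where
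\[
f_i:=\E_Z\,\varphi\Big(\mathbf y^i-\mathbf g^i-\sum_jZ_{ij}\Theta_{a_ia_j}\mathbf x^j\Big).
\]
Write $\eta_N:=\eta_N(3)\ge N^{-1/2}$ and $b_N:=\sqrt{\log(1/\eta_N)}\to\infty$. We partition $\mathcal B^\ell$ according to the set
\[
U:=\{j:\ |\mathbf y^j|^2+|\mathbf x^j|^2>b_N\}.
\]
Since $|U|\le CN/b_N$, there are $e^{o(N)}$ possible sets.

Fix one of them. Let $Z^U$ be obtained from $Z$ by replacing the entries with $i,j\notin U$ by independent $\mathcal N(0,1/N)$ variables, and define $f_i^U$ accordingly. For $i\in U$ we have $f_i=f_i^U$. For $i\notin U$, we replace the entries one at a time and expand $\varphi$ to third order. Its third derivatives are bounded and the first two moments of the entries agree, so
\[
|f_i-f_i^U|\le\frac{C\eta_N}N\sum_{j\notin U}|\mathbf x^j|^3\le C\eta_N\sqrt{b_N}.
\]
Jensen's inequality gives $f_i^U\ge C^{-1}e^{-b_N}$ for $i\notin U$. As $\eta_N\sqrt{b_N}\,e^{b_N}\to0$, we obtain $\prod_if_i\le e^{o(N)}\prod_if_i^U$ on this part of $\mathcal B^\ell$, uniformly. Its contribution is thus at most $e^{o(N)}\E_Z[\Q_{Z^U,\kappa}(\mathcal B)^\ell]$. We condition on the entries that were kept and apply Proposition~\ref{prop:replica}. Summing over $U$ proves the claim.
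\end{proof}

\begin{Theorem}[Uniform lower bound]\label{thm:lower}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:disorder} hold, and let $\eps,A>0$. For all large $N$,
\begin{align}
\P_Z\big(\Omega_N\cap\{\VNd(Z)<\Vd-3\eps\}\big)&\le e^{-AN},\label{eq:lowerdec}\\
\sup_\phi\P_Z\big(\Omega_N\cap\{J^N(\phi,Z)<\Vd-3\eps\}\big)&\le e^{-AN}.\label{eq:lowerfixed}
\end{align}
The supremum runs over all feedbacks, decentralized or not, which do not depend on $Z$. For Gaussian entries, the right-hand side of \eqref{eq:lowerfixed} can be replaced by $e^{-\delta N^2}$, for some $\delta>0$ depending on $\eps$.
\end{Theorem}
\begin{proof}
The events are empty if $3\eps>\Vd$. Otherwise, fix $\tau\le\min(\tau_1,\tau_2)$ with $c_1\tau\le c_0/4$. For a causal kernel $\kappa$, let
\[
\mathcal Z_\kappa:=\{Z:\ \Q_{Z,\kappa}(\mathcal B)\ge e^{-c_0N/2}\}.
\]
For large $N$, the conclusion of \eqref{eq:sampling} implies $Z\in\mathcal Z_\kappa$. By Markov's inequality and Proposition~\ref{prop:lindeberg}, for every fixed $\ell$,
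\begin{equation}\label{eq:Zkappa}
\sup_\kappa\P_Z(\mathcal Z_\kappa)\le e^{-c_0\ell N/2+o(N)} .
\end{equation}
For Gaussian entries, we use instead Proposition~\ref{prop:replica} with $U=\emptyset$ and $\ell=\lfloor\delta_0N\rfloor$. This gives the bound $e^{-\delta N^2}$.

By Lemmas~\ref{lem:trunc} and~\ref{lem:sampling}(b), the event in \eqref{eq:lowerdec} is covered by $|\mathcal N_\tau|^N$ sets $\mathcal Z_\kappa$. Taking $\ell$ large in \eqref{eq:Zkappa} proves \eqref{eq:lowerdec}.

For a given $\phi$, let $\kappa^{(k)}$ be the kernel associated by Lemma~\ref{lem:sampling}(a) with the truncation $\phi^{(k)}$. The event in \eqref{eq:lowerfixed} is contained in $\liminf_k\mathcal Z_{\kappa^{(k)}}$. By Fatou's lemma, its probability is at most $\sup_\kappa\P_Z(\mathcal Z_\kappa)$.
\end{proof}

\section{Convergence of the decentralized value and asymptotic optimality}\label{sec:main}

\begin{Theorem}[Decentralized limit]\label{thm:main}
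Let Assumptions~\ref{ass:coeff} and~\ref{ass:disorder} hold, and let $F^*$ be a minimizer in \eqref{eq:Vdec}. Then, in probability,
\[
\VNd(Z)\longrightarrow\Vd=\min_{F\in\mathcal V^M}\mathcal J(F),\qquad
J^N(\phi^{F^*},Z)-\VNd(Z)\longrightarrow0 .
\]
Moreover, $\VNd(Z)-\VNc(Z)\to\Vd-\Vc$ in probability, and this limit is positive under \eqref{eq:ND}.
\end{Theorem}
\begin{proof}
We have $\VNd(Z)\le J^N(\phi^{F^*},Z)$, and the right-hand side tends to $\Vd$ by Proposition~\ref{prop:lift}. The matching lower bound is \eqref{eq:lowerdec}, since $\P_Z(\Omega_N)\to1$. The last assertion follows from Proposition~\ref{prop:cent}.
\end{proof}

\subsection{The value of knowing the network}

Consider a planner who observes all the states and receives, before time zero, a message of $k$ bits computed from $Z$. This amounts to choosing a feedback from a list of $2^k$ feedbacks fixed before $Z$ is drawn. The feedbacks in the list may learn about the network from the observed trajectory.

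\begin{Theorem}[Information threshold]\label{thm:bits}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:disorder} hold, and let $\eps>0$.
\begin{enumerate}
\item[(a)] Let $\mathcal M_N$ be deterministic finite sets of feedbacks. Assume that $\log|\mathcal M_N|=O(N)$, or that the entries are Gaussian and $\log|\mathcal M_N|=o(N^2)$. Then
\[
\P_Z\Big(\min_{\phi\in\mathcal M_N}J^N(\phi,Z)<\Vd-\eps\Big)\longrightarrow0 .
\]
\item[(b)] There are deterministic finite sets $\mathcal M_N$ of feedbacks with $\log|\mathcal M_N|=O(N^2)$ such that
\[
\P_Z\Big(\min_{\phi\in\mathcal M_N}J^N(\phi,Z)>\Vc+\eps\Big)\longrightarrow0 .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Assertion (a) follows from Theorem~\ref{thm:lower} and a union bound. For (b), the ball $\{\|Z\|\le z_*\}$ has an $\eta$-net in operator norm with at most $(1+2z_*/\eta)^{N^2}$ points. Let $\mathcal M_N$ consist of the optimal feedbacks $-\mathbf K_t(Z')X_t$, with $Z'$ in the net. By \eqref{eq:riccati} and Gronwall's lemma, $\|\mathbf K_t(Z)-\mathbf K_t(Z')\|\le C\|Z-Z'\|$ on the ball. By \eqref{eq:fundamental}, the nearest point of the net gives an excess cost of at most $C\eta^2$. We take $\eta$ small and use Proposition~\ref{prop:cent}.
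\end{proof}

\subsection{Common noise and affine terms}

We now allow deterministic initial states and add $A_t^i\,dt+\sigma_t^{0,i}\,dW_t^0$ to \eqref{eq:state}. Here $W^0$ is a common Brownian motion with filtration $\mathbb F^0$, and $A^i,\sigma^{0,i}$ are $\mathbb F^0$-progressive and square integrable. All feedbacks may also depend on the past of $W^0$. In a weak solution, we require that $(W,W^0)$ be a Brownian motion, and that $W$ remain one when the whole path of $W^0$ is added to the filtration. This holds automatically for strong solutions.

\begin{Corollary}\label{cor:common}
In this extended model, the difference between the decentralized and centralized values equals $\VNd(Z)-\VNc(Z)$, for every $N$ and $Z$. Under Assumptions~\ref{ass:coeff} and~\ref{ass:disorder}, it therefore converges in probability to $\Vd-\Vc$.
\end{Corollary}
\begin{proof}
Remove $W$ and minimize over square-integrable $\mathbb F^0$-progressive controls. This is a coercive quadratic problem on a Hilbert space. Let $(\bar X,\bar\alpha)$ be its solution and $\bar V$ its value.

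For an admissible pair $(X,\alpha)$ of the extended model, $(X',\alpha'):=(X-\bar X,\alpha-\bar\alpha)$ solves \eqref{eq:state} with zero initial state. Its conditional expectation given $W^0$ is $\mathbb F^0$-adapted and solves the same equation without noise. The first-order condition for $\bar\alpha$ thus cancels the cross term, and
\[
\E\,\mathfrak c(X,\alpha)=\bar V+\E\,\mathfrak c(X',\alpha').
\]
Given $W^0$, the control $\alpha'$ is a feedback of $X'$, decentralized if $\alpha$ is. Conversely, a feedback $\phi$ of the original model gives the feedback $\bar\alpha+\phi(X-\bar X)$ of the same class in the extended model. Both values are therefore shifted by $\bar V$.
\end{proof}

\subsection{The scalar model}

Take $M=d=m=1$, $C_1=D_1=R_1=1$, $B_1=b$, $S_{11}=g$, $Q_1=q>0$ and $H_1=H\ge0$. Condition \eqref{eq:ND} holds if and only if $g\ne0$. Dropping the type index, \eqref{eq:series} becomes
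\[
\mathcal J(F)=\sum_{j\ge0}g^{2j}\|O\Lambda^j\|_2^2 .
\]
The graphon theory only sees the term $j=0$. With zero initial states and no affine terms, the lifted feedback of \cite[Section~11]{Ahmed} is $\alpha_t^i=-k_tX_t^i$, where $-\dot k=q+2bk-k^2$ and $k_T=H$.

\begin{Proposition}\label{prop:scalar}
In the scalar model with $g\ne0$, the cost of this feedback converges in probability to a constant strictly larger than $\Vd$.
\end{Proposition}
\begin{proof}
Any continuous gain $k$ corresponds to $\Lambda(t,s)=\exp\int_s^t(b-k_r)\,dr$ and $F(t,s)=-k_t\Lambda(t,s)$. The kernel of $\Lambda^{j+1}$ is $\Lambda(t,s)(t-s)^j/j!$. Put $\psi(z):=\sum_j(gz)^{2j}/(j!)^2$ and $\mathfrak m(dv):=(q+k_v^2)\,dv+H\delta_T(dv)$. Then
\[
\mathcal J(F)=\int_0^T\!\!\int_{[s,T]}\Lambda(v,s)^2\psi(v-s)\,\mathfrak m(dv)\,ds .
\]
The Riccati gain satisfies $k_t=\int_{[t,T]}\Lambda(v,t)^2\,\mathfrak m(dv)$. At this gain, the derivative of $\mathcal J$ with respect to a constant added to $k$ is therefore
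\[
2\int_0^T\!\!\int_s^T\!\!\int_{[t,T]}\Lambda(v,s)^2\big[\psi(t-s)-\psi(v-s)\big]\,\mathfrak m(dv)\,dt\,ds .
\]
It is negative, because $\psi$ is strictly increasing on $[0,\infty)$. Hence this $F$ is not a minimizer, and Proposition~\ref{prop:lift} concludes.
\end{proof}

\section{Conclusion}

For finite-type linear--quadratic populations with non-degenerate additive noise and independent directed couplings of variance $1/N$, we determined the limit of the optimal cost under own-state information. Neither nonlinear signalling nor knowledge of the realized network improves on a linear rule in the limit. Under \eqref{eq:ND}, a centralized planner does strictly better, and for Gaussian couplings any fixed gain requires a description of the network of order $N^2$ bits.

Several questions remain. Symmetric couplings send an agent's own signal back to it, and the rows of the network are then no longer independent. Coefficients adapted to the common noise, multiplicative noise, and the larger information class of Remark~\ref{rem:info} are not covered by our argument. We have also not settled the uniqueness of $F^*$ or the rate of convergence.

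\appendix

\section{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

Set $\phi_t^{(k),i}:=\phi_t^i\,\mathbf 1\{\int_0^t|\phi_s^i|^2ds<k\}$. This feedback has total energy at most $Nk$ on every path, and it is decentralized if $\phi$ is. Suppose that $J^N(\phi,Z)<\infty$. Let $\sigma_k$ be the first time at which some $\int_0^t|\phi_s^i|^2ds$ reaches $k$, with $\sigma_k=T$ if there is none. The two closed-loop drifts agree before $\sigma_k$, so the two laws agree up to $\sigma_k$. The usual estimate for linear equations on $[\sigma_k,T]$ gives
\[
J^N(\phi^{(k)},Z)\le J^N(\phi,Z)+C(N,Z)\,\E\Big[\mathbf 1_{\{\sigma_k<T\}}\Big(1+k+\sup_t|X_t|^2\Big)\Big],
\]
where the expectation refers to the solution driven by $\phi$. On $\{\sigma_k<T\}$ we have $k\le\int_0^T|\alpha_t|^2dt$. This integral and $\sup_t|X_t|^2$ are integrable. The last term therefore tends to zero by dominated convergence. \qed

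\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

We use Wigner's counting argument. Expand the normalized trace as a sum over closed walks, and group the walks by their pattern of equal indices. Consider a pattern with $v$ distinct indices and $e$ distinct entries $Z_{ij}$. Its expectation vanishes unless each entry occurs at least twice. In that case its contribution is $O(N^{v-1-e})$. By Assumption~\ref{ass:disorder}(i), it is $o(N^{v-1-e})$ if some entry occurs three times or more. The graph of the walk is connected, so $v\le e+1$. Only oriented trees in which each entry occurs exactly twice contribute to the limit, and their contribution depends only on the proportions $\pi_a$.

In the variance, a pair of walks contributes only if the walks share an entry and every entry occurs at least twice in total. Their union is then connected, and the contribution of the pattern is $O(N^{v-2-e})=O(N^{-1})$. This proves convergence in $L^2$.

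For $\Tr(Z_wZ_{w'}^\top)$, the closed walk consists of two directed walks with the same starting point and the same end point. In an oriented tree a directed walk cannot backtrack, so it is the unique simple path between its end points. The two walks thus coincide. This forces $w=w'$, and counting the paths gives the limit $\pi_w$. \qed

\end{document}
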